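\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\PPP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Supermartingale Criterion\\
in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Chernov, Kalnishkan, Zhdanov, and Vovk proved that the Aggregating
Algorithm is realizable exactly when the game admits a supermartingale
suitable for defensive forecasting. We give a short proof of this
criterion for any finite number of outcomes, including non-mixable games
and infinite losses. In one direction we maximize a geometric mean over a
convex set, and the first-order condition yields both the supermartingale
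property and continuity. In the other we take a fixed point of a smoothed
Bayes update. We also derive the loss bound of defensive forecasting and
discuss degenerate forecasts.
\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner predicts a sequence of outcomes
and tries to lose little more than any member of a pool of experts;
see~\cite{CBL:2006} for the background. Two methods for this task are the
Aggregating Algorithm (AA) of Vovk~\cite{Vovk:1990,Vovk:1998}, which mixes
the experts with exponential weights, and defensive forecasting, which
chooses probability forecasts so that a certain supermartingale cannot
grow. The possibility of such a choice goes back to
Levin~\cite{Levin:1976}.

Chernov, Kalnishkan, Zhdanov, and Vovk~\cite{CKZV:2010} showed that the
two methods work in the same games and with the same constants. The exact
form of this equivalence is their Theorem~22 (we use the numbering of the
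arXiv version): the AA is realizable with parameters $c$ and $\eta$ if and
only if some loss function makes the corresponding exponential process a
forecast-continuous supermartingale on the open simplex. Their proof
obtains the loss function as the gradient of a generalized entropy, by
means of subgradient calculus, and projects it onto the boundary of the
superprediction set. The converse is derived from Ky Fan's minimax
theorem. We know of no other proof of the full statement.

Several related results are known for mixable games, that is, for $c=1$.
With two outcomes, the supermartingale is constructed geometrically
in~\cite{Vovk:2007,CV:2009}. Van Erven et al.~\cite{EGRW:2012,EGMRW:2015}
study the one-step supermartingale inequality under the names of
stochastic mixability and the central condition, and relate it to
mixability. These conditions do not require continuity in the forecast.

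This paper proves the full criterion from two lemmas of a few lines each.
Both rest on known ideas. The first is the optimality condition for the
log-optimal, or numeraire,
portfolio~\cite{Long:1990,CT:2006,Li:1999,LRR:2025}. The point is that the
same condition also gives continuity, so that the entropy and its
differentiability are not needed. The second is a fixed-point proof of
Levin's lemma (cf.~\cite{DM:2013}), with an explicit mapping that stays
away from the boundary of the simplex. Beyond elementary calculus and
compactness we use only Brouwer's theorem, which is itself an elementary
consequence of the criterion.

Section~\ref{sec:AA} gives the definitions. Section~\ref{sec:super}
contains the whole proof of the criterion (Theorem~\ref{thm:criterion}).
The remaining material is supplementary. Subsection~\ref{ssec:bound}
derives the loss bound of defensive forecasting.
Subsection~\ref{ssec:closed} treats the closed simplex, where one
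existence statement of~\cite{CKZV:2010} turns out to need an extra
hypothesis.

\section{Games of Prediction and Realizability}
\label{sec:AA}

A \emph{game} is a pair $(\Omega,\Lambda)$, where $\Omega$ is a finite
non-empty set of outcomes and $\Lambda\subseteq[0,\infty]^\Omega$ is a
non-empty set of \emph{predictions}. A prediction $\gamma$ loses
$\gamma(\omega)$ on the outcome~$\omega$. Operations and inequalities for
functions on $\Omega$ are pointwise, and a function is \emph{positive} if
all its values are. The set of \emph{superpredictions} is
$\Sigma_\Lambda=\Lambda+[0,\infty]^\Omega$. The criterion has two
assumptions.

\begin{assumption}\label{a:compact}
The set $\Lambda$ is compact in $[0,\infty]^\Omega$.
\end{assumption}

\begin{assumption}\label{a:finite}
Some prediction $g_{\mathrm{fin}}\in\Lambda$ takes only finite values.
\end{assumption}

Fix reals $c\ge1$ and $\eta>0$, and let
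$$
K=\operatorname{conv}\{\,\e^{-\eta g}\mid g\in\Sigma_\Lambda\,\}
\subseteq[0,1]^\Omega\,.
$$
Under Assumption~\ref{a:compact}, the set $\Sigma_\Lambda$ is compact as a
continuous image of $\Lambda\times[0,\infty]^\Omega$, and $K$ is compact
as the convex hull of a compact subset of $\mathbb{R}^\Omega$. Under
Assumption~\ref{a:finite}, $K$ contains a positive point.

The AA is called \emph{$(c,\eta)$-realizable} if
\begin{equation}\label{eq:realiz}
\forall y\in K\qquad -\frac{c}{\eta}\ln y\in\Sigma_\Lambda\,.
\end{equation}
This is condition~(3) of~\cite{CKZV:2010}. A game that satisfies it with
$c=1$ is called \emph{$\eta$-mixable}.

Let us recall what the condition is for. At step $N$, each expert $\theta$
from a finite or countable pool $\Theta$ announces
$\gamma_N^\theta\in\Lambda$, then Learner announces $\gamma_N\in\Lambda$,
and then $\omega_N$ is revealed. Denote the cumulative losses by
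$L_N^\theta$ and $L_N$. Given a distribution $P_0$ on $\Theta$, put
$$
W_N=\sum_{\theta\in\Theta}P_0(\theta)\e^{-\eta L_N^\theta}\,,\qquad
y_N=\sum_{\theta\in\Theta}
\frac{P_0(\theta)\e^{-\eta L_{N-1}^\theta}}{W_{N-1}}\,
\e^{-\eta\gamma_N^\theta}\,.
$$
We have $y_N\in K$, because a bounded convex subset of $\mathbb{R}^\Omega$
contains all countable mixtures of its points
\cite[Theorem~2.4.1]{BG:1954}; for closed $K$ this is obvious. The AA
announces a prediction $\gamma_N\le-\frac{c}{\eta}\ln y_N$, which exists
by~\eqref{eq:realiz}. Since $W_0=1$ and $W_N=W_{N-1}\,y_N(\omega_N)$,
summation gives Vovk's bound
\begin{equation}\label{eq:bound}
L_N\le-\frac{c}{\eta}\ln W_N
\le cL_N^\theta+\frac{c}{\eta}\ln\frac{1}{P_0(\theta)}
\end{equation}
for all $N$ and $\theta$. (Once $W_N=0$, the bound holds whatever Learner
does, so we only consider steps with $W_{N-1}>0$.)

\section{Supermartingales and Realizability}
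\label{sec:super}

Denote by $\PPP(\Omega)$ the simplex of distributions on $\Omega$ and by
$\PPP^\circ(\Omega)$ the set of positive distributions. We write
$\EXP_\pi f=\sum_\omega\pi(\omega)f(\omega)$ and agree that
$0\cdot\infty=0$. A \emph{loss function} $\lambda$ assigns a
superprediction $\lambda(\pi,\cdot)\in\Sigma_\Lambda$ to each
$\pi\in\PPP(\Omega)$. For $g\in\Sigma_\Lambda$ put
\begin{equation}\label{eq:qg}
q_g(\pi,\omega)=\e^{\eta\lambda(\pi,\omega)/c}\,\e^{-\eta g(\omega)}\,.
\end{equation}

A function $q(\pi,\omega)$ is \emph{forecast-continuous} on a set of
distributions if it is continuous in $\pi$ on this set for every $\omega$.
It has the \emph{supermartingale property} on the set if
$\EXP_\pi q(\pi,\cdot)\le1$ for all $\pi$ in the set. For the
functions~\eqref{eq:qg}, this property says that the products
$\prod_{n\le N}q_{g_n}(\pi_n,\omega_n)$ form a game-theoretic
supermartingale. For $g=g_{\mathrm{fin}}$ it forces $\lambda$ to be finite
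on $\PPP^\circ(\Omega)$, so the convention about $0\cdot\infty$ does not
affect the criterion.

\subsection{Construction of the Loss Function}

The loss function will be $-\frac{c}{\eta}\ln x_\pi$, where $x_\pi$ is
given by the following lemma.

\begin{lemma}\label{lem:numeraire}
Let $K\subseteq[0,\infty)^\Omega$ be a compact convex set containing a
positive point. For every $\pi\in\PPP^\circ(\Omega)$ there is a unique
positive $x_\pi\in K$ such that
\begin{equation}\label{eq:numeraire}
\forall y\in K\qquad \EXP_\pi\frac{y}{x_\pi}\le1\,,
\end{equation}
and $x_\pi$ is continuous in $\pi$.
\end{lemma}
\begin{proof}
Let $x_\pi$ maximize $\prod_\omega x(\omega)^{\pi(\omega)}$ over $x\in K$.
The maximum is positive, and hence so is $x_\pi$. For $y\in K$, the
function $t\mapsto\EXP_\pi\ln\bigl(x_\pi+t(y-x_\pi)\bigr)$ on $[0,1)$ is
largest at $t=0$. Thus its derivative at $0$, which is
$\EXP_\pi(y/x_\pi)-1$, is at most~$0$. This is~\eqref{eq:numeraire}.

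Now let positive $x,x'\in K$ satisfy~\eqref{eq:numeraire} for $\pi$ and
$\pi'$, respectively. Put $r=x'/x$ and
$M=\max_\omega\pi(\omega)/\pi'(\omega)$. Then $\EXP_\pi r\le1$ and
$\EXP_\pi(1/r)\le M\,\EXP_{\pi'}(1/r)\le M$. Adding these inequalities, we
get
\begin{equation}\label{eq:continuity}
\EXP_\pi\Bigl(\sqrt{r}-\frac{1}{\sqrt{r}}\Bigr)^2\le M-1\,.
\end{equation}
If $\pi'=\pi$ then $M=1$ and $r=1$, which proves uniqueness. If
$\pi'\to\pi$ then $M\to1$ and $r\to1$, which proves continuity.
\end{proof}

Inequality~\eqref{eq:numeraire} and its derivation are classical; see
\cite[Theorem~16.2.2]{CT:2006}. The same perturbation appears in
\cite[Lemma~11]{CKZV:2010}. Estimate~\eqref{eq:continuity} is a
quantitative form of the usual proof that the numeraire is unique
\cite[Section~2]{LRR:2025}. The continuity of the numeraire in financial
models is studied in~\cite{Kardaras:2010}.

\subsection{Levin's Lemma on the Open Simplex}

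Brouwer's theorem states that every continuous mapping of a non-empty
compact convex subset of $\mathbb{R}^\Omega$ into itself has a fixed
point.

\begin{lemma}\label{lem:Levin}
Let $q\colon\PPP^\circ(\Omega)\times\Omega\to[0,\infty)$ be
forecast-continuous and have the supermartingale property on
$\PPP^\circ(\Omega)$. For every $\epsilon>0$ there is
$\pi\in\PPP^\circ(\Omega)$ such that $q(\pi,\cdot)\le1+\epsilon$.
\end{lemma}
\begin{proof}
Let $u$ be the uniform distribution on $\Omega$. The distribution
\begin{equation}\label{eq:T}
T(\pi)=\frac{\pi\,q(\pi,\cdot)+\epsilon u}{\EXP_\pi q(\pi,\cdot)+\epsilon}
\ \ge\ \frac{\pi\,q(\pi,\cdot)+\epsilon u}{1+\epsilon}
\end{equation}
is continuous in $\pi$. By the inequality in~\eqref{eq:T}, $T$ maps the
non-empty compact convex set
$\{\pi\in\PPP(\Omega)\mid\pi\ge\epsilon u/(1+\epsilon)\}
\subseteq\PPP^\circ(\Omega)$ into itself. At a fixed point, the same
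inequality gives $\pi\ge\pi\,q(\pi,\cdot)/(1+\epsilon)$. Divide by~$\pi$.
\end{proof}

The statement is Lemma~31 of~\cite{CKZV:2010}. The idea of completing the
subprobability $\pi\,q(\pi,\cdot)$ to a distribution and taking a fixed
point is used, with Kakutani's theorem, in Day and Miller's
account~\cite{DM:2013} of Levin's neutral measure. Normalized mappings
such as $T$ are familiar from Nash's proof of the existence of
equilibria~\cite{Nash:1951}.

\subsection{The Criterion}

\begin{theorem}[{\cite[Theorem~22]{CKZV:2010}}]\label{thm:criterion}
Under Assumptions~\ref{a:compact} and~\ref{a:finite}, the following are
equivalent:
\begin{enumerate}
\item[\textup{(i)}] the AA is $(c,\eta)$-realizable;
\item[\textup{(ii)}] for some loss function $\lambda$, all the functions
$q_g$, $g\in\Sigma_\Lambda$, are forecast-continuous and have the
supermartingale property on $\PPP^\circ(\Omega)$.
\end{enumerate}
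\end{theorem}
\begin{proof}
Assume (i). Put $\lambda(\pi,\cdot)=-\frac{c}{\eta}\ln x_\pi$ on
$\PPP^\circ(\Omega)$, and $\lambda(\pi,\cdot)=g_{\mathrm{fin}}$ elsewhere.
By~\eqref{eq:realiz}, these values are superpredictions. On
$\PPP^\circ(\Omega)$ we have $q_g(\pi,\cdot)=\e^{-\eta g}/x_\pi$ with
$\e^{-\eta g}\in K$, so Lemma~\ref{lem:numeraire} gives~(ii).

Assume (ii), and let $y\in K$. Write $y$ as a finite convex combination
$\sum_g\rho(g)\e^{-\eta g}$. The function
\begin{equation}\label{eq:mixture}
q(\pi,\omega)=\sum_g\rho(g)\,q_g(\pi,\omega)
=y(\omega)\,\e^{\eta\lambda(\pi,\omega)/c}
\end{equation}
inherits both properties of the $q_g$. By Lemma~\ref{lem:Levin}, for every
$\epsilon>0$ there is $\pi$ such that
$$
\lambda(\pi,\cdot)\le-\frac{c}{\eta}\ln y+\frac{c}{\eta}\ln(1+\epsilon)\,.
$$
Hence the right-hand side belongs to $\Sigma_\Lambda$. This set is closed,
and letting $\epsilon\to0$ we obtain~\eqref{eq:realiz}.
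\end{proof}

\begin{remark}
In~\cite{CKZV:2010}, the implication from (i) to (ii) passes through
Lemmas~11, 12, 14, 15, and~32 and Theorem~13, and relies on a separation
theorem and on two theorems about gradients of convex functions.
Lemma~\ref{lem:numeraire} replaces all of these. The converse passes there
through Ky Fan's theorem, the construction of Lemma~8, and Lemmas~31
and~21. Here it needs only~\eqref{eq:T} and the closedness of
$\Sigma_\Lambda$.
\end{remark}

\begin{remark}\label{rem:Brouwer}
Some topological tool is to be expected in any proof of
Theorem~\ref{thm:criterion}, since the case $c=2$, $\eta=1$ already
implies Brouwer's theorem for simplices. The deduction is given in the
Appendix.
\end{remark}

\section{Consequences for Defensive Forecasting}

\subsection{The Loss Bound}
\label{ssec:bound}

Let $Q_N=W_N\,\e^{\eta L_N/c}$. The algorithm DFA$^\ast$
of~\cite{CKZV:2010} considers at step $N$ the function
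$$
q_N(\pi,\omega)=Q_{N-1}\,y_N(\omega)\,\e^{\eta\lambda(\pi,\omega)/c}\,.
$$
It finds $\pi^{(i)}\in\PPP^\circ(\Omega)$ with
$\lim_i q_N(\pi^{(i)},\cdot)\le1$, takes a limit point $\gamma$ of the
sequence $\lambda(\pi^{(i)},\cdot)$, and announces a prediction
$\gamma_N\le\gamma$.

\begin{theorem}[{\cite[Subsection~3.7]{CKZV:2010}}]
Under Assumptions~\ref{a:compact} and~\ref{a:finite}, if $\lambda$ is as
in Theorem~\ref{thm:criterion}\textup{(ii)}, then the DFA$^\ast$ is well
defined and guarantees~\eqref{eq:bound}.
\end{theorem}
\begin{proof}
It suffices to show that $Q_N\le1$. We have $Q_0=1$. If $Q_{N-1}\le1$,
then $q_N$ is the function~\eqref{eq:mixture} for $y=y_N$ multiplied by a
constant not exceeding~$1$. Lemma~\ref{lem:Levin} with $\epsilon=1/i$
supplies the $\pi^{(i)}$, after passing to a subsequence. A limit point
$\gamma\in\Sigma_\Lambda$ exists by compactness, and
$Q_N\le Q_{N-1}\,y_N(\omega_N)\,\e^{\eta\gamma(\omega_N)/c}\le1$.
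\end{proof}

\subsection{On Degenerate Forecasts}
\label{ssec:closed}

The basic Defensive Forecasting Algorithm (DFA) of~\cite{CKZV:2010} works
on the closed simplex and takes no limits. It chooses
$\pi_N\in\PPP(\Omega)$ so that
$\sum_\theta P_0(\theta)\prod_{n\le N}q_{\gamma_n^\theta}(\pi_n,\omega_n)$
cannot increase at step $N$, and announces a prediction
$\gamma_N\le\lambda(\pi_N,\cdot)$. At this step the sum is multiplied by
$y_N(\omega_N)\,\e^{\eta\lambda(\pi_N,\omega_N)/c}$. So the requirement on
$\pi_N$ is $\lambda(\pi_N,\cdot)\le-\frac{c}{\eta}\ln y_N$, and every
prediction of the DFA is also a legal prediction of the AA.

Let $\Sigma_\Lambda^\eta=-\frac{1}{\eta}\ln K$. A mapping
$\lambda^\eta\colon\PPP(\Omega)\to\Sigma_\Lambda^\eta$ is \emph{proper} if
$\lambda^\eta(\pi,\cdot)$ minimizes $\EXP_\pi g$ over
$g\in\Sigma_\Lambda^\eta$ for every $\pi$. The next theorem gives
Theorems~5, 9, and~13 of~\cite{CKZV:2010}, except that we do not move the
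values of $\lambda$ to the boundary of $\Sigma_\Lambda$.

\begin{theorem}\label{thm:closed}
\textup{(a)} In any game, if all the $q_g$ are forecast-continuous and
have the supermartingale property on $\PPP(\Omega)$, then the AA is
$(c,\eta)$-realizable, and the DFA is well defined and
guarantees~\eqref{eq:bound}.

\textup{(b)} Under Assumptions~\ref{a:compact} and~\ref{a:finite}, let the
AA be $(c,\eta)$-realizable and let $\lambda^\eta$ be continuous and
proper. Then the hypothesis of \textup{(a)} holds for every continuous
loss function $\lambda\le c\lambda^\eta$, in particular for
$\lambda=c\lambda^\eta$.
\end{theorem}
\begin{proof}
(a) Given $y\in K$, apply Lemma~\ref{lem:Levin} to~\eqref{eq:mixture}, and
let $\pi\in\PPP(\Omega)$ be a limit point of the resulting distributions
as $\epsilon\to0$. By continuity $q(\pi,\cdot)\le1$, that is,
$\lambda(\pi,\cdot)\le-\frac{c}{\eta}\ln y$. This
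proves~\eqref{eq:realiz}, and for $y=y_N$ it provides $\pi_N$. The
bound~\eqref{eq:bound} follows as for the AA.

(b) Forecast-continuity is clear, and $c\lambda^\eta$ is a loss function
by~\eqref{eq:realiz}. For positive $\pi$, properness means that
$\e^{-\eta\lambda^\eta(\pi,\cdot)}$ maximizes the product in the proof of
Lemma~\ref{lem:numeraire}, so it equals $x_\pi$. Thus
$\EXP_\pi q_g(\pi,\cdot)\le\EXP_\pi(\e^{-\eta g}/x_\pi)\le1$. To extend
the inequality to a boundary point, drop the non-negative terms that
correspond to its zero coordinates and pass to the limit.
\end{proof}

Theorem~20 of~\cite{CKZV:2010} asserts that a continuous proper
$\lambda^\eta$ exists when the following assumption is added.

\begin{assumption}\label{a:unique}
If $\pi\in\PPP(\Omega)$ has at least two zero coordinates, then
$\EXP_\pi g$ has exactly one minimizer among the minimal elements $g$ of
$\Sigma_\Lambda^\eta$.
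\end{assumption}

The argument there (in the proof of Lemma~18) takes the set of minimal
elements to be closed. This is not automatic, and it has to be included
among the hypotheses. The criterion is not affected.

\begin{lemma}\label{lem:boundary}
Let Assumptions~\ref{a:compact}--\ref{a:unique} hold. If the set of
minimal elements of $\Sigma_\Lambda^\eta$ is closed, then a continuous
proper $\lambda^\eta$ exists. Otherwise it may fail to exist, even in a
mixable game with three outcomes and bounded losses.
\end{lemma}

The proof is in the Appendix.

\appendix

\section*{Appendix}

Nothing in this appendix is used in the proof of
Theorem~\ref{thm:criterion}.

\begin{proof}[Proof of the claim in Remark~\ref{rem:Brouwer}]
Suppose that a continuous $f\colon\PPP(\Omega)\to\PPP(\Omega)$ has no
fixed point. Put $d_\pi=f(\pi)-\pi$ and
$q(\pi,\cdot)=1+(d_\pi-\EXP_\pi d_\pi)/4$. Then $q$ is continuous and
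$\EXP_{f(\pi)}q(\pi,\cdot)=1+\lVert d_\pi\rVert^2/4$. By compactness there
is $\alpha>0$ such that, for all $\pi$,
$$
q(\pi,\cdot)\ge\frac12\,,\qquad
\EXP_\pi q(\pi,\cdot)=1\,,\qquad
\max_\omega q(\pi,\omega)\ge1+\alpha\,.
$$
These properties persist if we split each outcome into several copies and
evaluate $q$ at the induced distribution and the original outcome. So we
may assume that $m=\lvert\Omega\rvert$ satisfies $m/(m-1)<1+\alpha$.

Let $\lambda=2\ln(4q)$. For $o\in\Omega$, let $g_o$ equal $\infty$ at $o$
and $\ln4$ elsewhere. The set $\Lambda$ consisting of all
$\lambda(\pi,\cdot)$ and all $g_o$ satisfies Assumptions~\ref{a:compact}
and~\ref{a:finite}. Every superprediction $g$ is at least $\ln4$, so for
$c=2$ and $\eta=1$ we have $q_g=4q\,\e^{-g}\le q$. Thus condition~(ii) of
Theorem~\ref{thm:criterion} holds, and hence so does~\eqref{eq:realiz}.

The average of the points $\e^{-g_o}$ is the constant $(m-1)/(4m)$.
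Therefore some $\gamma\in\Lambda$ satisfies
$\gamma\le2\ln\bigl(4m/(m-1)\bigr)$. Being finite, $\gamma$ equals
$\lambda(\pi,\cdot)$ for some $\pi$. Then
$q(\pi,\cdot)\le m/(m-1)<1+\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
The minimal elements of $\Sigma_\Lambda^\eta$ correspond to the maximal
points of $K$, and each $x_{\pi'}$ is maximal. Suppose that the maximal
points form a closed set. Let $\pi$ be a boundary point of $\PPP(\Omega)$,
and let $x$ be a limit point of $x_{\pi'}$ as $\pi'\to\pi$. Then $x$ is
maximal. Drop from~\eqref{eq:numeraire} the terms outside the support of
$\pi$ and pass to the limit. Taking a positive $y$ first, we see that $x$
is positive on this support; then $\EXP_\pi(y/x)\le1$ for all $y\in K$.
Since $\ln t\le t-1$, the point $-\frac1\eta\ln x$ minimizes $\EXP_\pi g$
over $\Sigma_\Lambda^\eta$.

By the computation~\eqref{eq:continuity} with $M=1$, any two such limit
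points agree on the support of $\pi$. If $\pi$ has one zero coordinate,
they are comparable and maximal, hence equal. If it has more, they are
equal by Assumption~\ref{a:unique}. So $x_{\pi'}$ has a limit at every
boundary point, and $-\frac1\eta\ln x_{\pi'}$ extends to a continuous
proper mapping on $\PPP(\Omega)$.

For the second statement we adapt the classical example of a convex set
whose maximal points do not form a closed set (cf.~\cite{ABB:1953}). Let
$\Omega=\{1,2,3\}$, $\eta=1$, and $\Lambda=-\ln C$, where $C$ is the
convex hull of the points
$$
a=\bigl(\sqrt{1/2},\sqrt{1/2},1\bigr)\,,\qquad
b_p=\bigl(\sqrt{p},\sqrt{1-p},1/2\bigr)\,,\quad p\in[1/4,3/4]\,.
$$
The set $\Lambda$ is compact and bounded. The set $\e^{-\Sigma_\Lambda}$
consists of the non-negative points majorized by points of $C$. It is
convex, so it equals $K$ and the game is $1$-mixable. The maximal points
of $K$ lie in $C$, and each coordinate has a single maximizer on $C$,
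namely $b_{3/4}$, $b_{1/4}$, and $a$. This gives
Assumption~\ref{a:unique}.

Let $\lambda^\eta$ be proper, so that $\e^{-\lambda^\eta(\pi,\cdot)}$
maximizes $\EXP_\pi\ln y$ over $y\in K$. On $K$ we have
$y(1)^2+y(2)^2\le1$ and $y(3)\le1$. For $\pi=(s,s,1-2s)$ with $0<s<1/2$,
the maximizer is therefore $a$, and $\lambda^\eta(\pi,3)=0$. For
$\pi=(p,1-p,0)$ with $1/2<p\le3/4$, the first two coordinates of a
maximizer are $(\sqrt p,\sqrt{1-p})$. This is an extreme point of the unit
disc, so the only point of $C$ that can majorize the maximizer is $b_p$,
and $\lambda^\eta(\pi,3)\ge\ln2$. Both families of distributions approach
$(1/2,1/2,0)$, and hence $\lambda^\eta$ is discontinuous there.
\end{proof}

\end{document}
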